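# Resilient Control under Denial-of-Service: A Short Stability Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a linear process whose noisy full-state measurements are sent with period $\Delta$ over a channel subject to Denial-of-Service (DoS). Feng and Tesi proved that a predictor-based controller with state resetting, built on an exact process model, preserves stability whenever $1/T+\Delta/\tau_D<1$. Here $1/T$ bounds the average fraction of time under attack, and $1/\tau_D$ bounds the average attack frequency. The digital version of their controller also requires a bound on its sampling period. We give one short proof for the analog and digital versions, under the original hypotheses. The Lyapunov function is evaluated along the predictor, which is free of disturbance and noise between resets. Under the same condition on DoS, and for any sampling period dividing $\Delta$, the argument also shows that the digital controller is stabilizing exactly when the discretized closed-loop matrix is Schur.

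## I. Introduction

When a feedback loop is closed over a network, an attacker can destabilize it simply by blocking packets. Losses of this kind are chosen deliberately, which calls for a deterministic description. De Persis and Tesi [1] introduced one that restricts only how often attacks begin and how long they last. They also quantified the amount of DoS that static feedback can withstand.

In [2], Feng and Tesi replace static feedback with a predictor that is reset to each measurement received. They consider linear processes with full-state measurements and DoS on the measurement channel. Their result is that stability holds under a condition on DoS that involves neither the process nor the feedback gain. A journal version appeared as [3]. Related work addresses remote control architectures [4] and limited data rates [5].

The purpose of this paper is to simplify the proof of the main result of [2], namely its Theorems 2 and 3. The argument is that the predictor state decays exponentially between resets, while its jumps and its distance from the process state are bounded by a multiple of the disturbance and noise. Summing a geometric series then gives stability for both implementations at once.

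The ingredients have precedents. Control by means of a model that is reset to measured data was studied by Montestruque and Antsaklis [6]. Lunze and Lehmann [7] use the fact that such a model follows the nominal closed loop, while its error follows the open-loop dynamics. Stabilizing an estimate and recovering the true state from an error bound is familiar from output-feedback predictive control [8]. Treating sampling as a relative error is due to Tabuada [9]. Further attributions accompany the proofs, none of which relies on a cited result.

Section II sets out the problem, states the theorem of [2] and explains what is simplified. Section III contains the proof. Section IV gives an example, and Section V concludes.

### A. Notation

We write $\mathbb N_0=\{0,1,\dots\}$. A prime indicates transposition, $|S|$ is the Lebesgue measure of $S\subset\mathbb R$, and $f(t^-)$ is a left limit. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For a symmetric positive definite $P$, the norm $\sqrt{v'Pv}$ and its induced matrix norm are written $\|\cdot\|_P$.

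The logarithmic norm $\mu_A$ is the largest eigenvalue of $(A+A')/2$. Differentiating $\|e^{As}v\|^2$ gives $\|e^{As}\|\le e^{\mu_As}$ for $s\ge0$. A matrix is *Hurwitz* if its eigenvalues have negative real part, and *Schur* if they have modulus less than one.

## II. The framework

### A. Process dynamics and network

The setting is that of [2]. The process is

$$
\dot x=Ax+Bu+d,\qquad y=x+n,\qquad x(0)=x_0, \tag{1}
$$

where $(A,B)$ is stabilizable. The disturbance $d$ and the noise $n$ are measurable and bounded.

The sensor attempts to send $y$ at the times $t_j=j\Delta$, $j\in\mathbb N_0$, where $\Delta>0$. The successful attempts are denoted by $z_0<z_1<\cdots$.

### B. Control objective

The closed loop is called *stable* if, for every $x_0$,

1. all its signals are bounded whenever $d$ and $n$ are bounded;
2. all its signals tend to zero whenever $d$ and $n$ also tend to zero.

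### C. Assumptions: time-constrained DoS

The $i$-th attack begins at $h_i\ge0$, has length $\tau_i\ge0$, and occupies the interval $H_i=\{h_i\}\cup[h_i,h_i+\tau_i[$. An attempt fails exactly when it lies in some $H_i$. Let $\nu(\tau,t)$ be the number of attacks that begin in $[\tau,t[$, and let $\Xi(\tau,t)=[\tau,t]\cap\bigcup_iH_i$.

**Assumption 1** (*DoS frequency*). For some $\eta\ge0$ and $\tau_D>\Delta$,

$$
\nu(\tau,t)\le\eta+\frac{t-\tau}{\tau_D},\qquad 0\le\tau\le t. \tag{2}
$$

**Assumption 2** (*DoS duration*). For some $\kappa\ge0$ and $T>1$,

$$
|\Xi(\tau,t)|\le\kappa+\frac{t-\tau}{T},\qquad 0\le\tau\le t. \tag{3}
$$

**Remark 1.** Applying (2) to $[\tau,t'[$ and letting $t'\downarrow t$ extends it to closed intervals. Since there is no DoS at negative times, any real interval of length $\ell$ contains at most $\eta+\ell/\tau_D$ attack onsets and at most $\kappa+\ell/T$ units of time under attack.

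### D. Previous work and paper contribution

Fix any $K$ such that $\Phi=A+BK$ is Hurwitz. The *analog controller* of [2] is $u=K\hat x$, where $\hat x$ is the right-continuous solution of

$$
\dot{\hat x}=A\hat x+Bu\quad(t\ne z_m),\qquad \hat x(z_m)=y(z_m), \tag{4}
$$

with $\hat x(0)=0$ unless $z_0=0$.

The *digital controller* has sampling period $\delta=\Delta/b$, where $b$ is a positive integer. Put $A_\delta=e^{A\delta}$ and $B_\delta=\int_0^\delta e^{As}B\,ds$. Starting from $\hat x(0)=0$, the controller computes, for $q\in\mathbb N_0$,

$$
\begin{aligned}
\alpha(q\delta)&=\begin{cases}y(q\delta)&\text{if } q\delta\in\{z_0,z_1,\dots\},\\ \hat x(q\delta)&\text{otherwise},\end{cases}\\
u(t)&=K\alpha(q\delta),\qquad t\in[q\delta,(q+1)\delta[,\\
\hat x((q+1)\delta)&=A_\delta\alpha(q\delta)+B_\delta u(q\delta).
\end{aligned} \tag{5}
$$

Take any symmetric positive definite $M$, and let $P$ solve $\Phi'P+P\Phi+M=0$. Let $\gamma_1$ be the smallest eigenvalue of $M$, and let $\gamma_2=\|2PBK\|$. The sampling condition is that, for some $\sigma>0$ with $\sigma\gamma_2<\gamma_1$,

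$$
\max\{\|\Phi\|,1\}\int_0^\delta e^{\max\{\mu_A,0\}s}\,ds\le\frac{\sigma}{1+\sigma}. \tag{6}
$$

Solving (6) for $\delta$ gives exactly the two bounds in [2, Lemma 3], one for $\mu_A>0$ and one for $\mu_A\le0$.

**Theorem 1** (Feng and Tesi [2, Theorems 2 and 3]). *Let the process (1) be controlled either by the analog controller, or by the digital controller with $\delta$ satisfying (6). The closed loop is stable under every DoS signal that satisfies Assumptions 1 and 2 with any $\eta,\kappa$ and with*

$$
\frac1T+\frac{\Delta}{\tau_D}<1. \tag{7}
$$

The proof in [2] differentiates $x'Px$ along the process, where disturbance, prediction error and sampling error act together. It needs one error lemma for each controller. The digital lemma matches a discrete convolution with a continuous one, and then carries the noise through an inter-sample estimate. The resulting dissipation inequality is handled by Young's inequality and a comparison argument. We know of no simpler proof in later work, although we have not examined the full texts of [3] and [4].

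Here the Lyapunov function is evaluated along the predictor, which separates these effects. Between resets, the predictor equation contains no disturbance or noise, and the error equation contains no control input. The digital error lemma, the convolution identities and the dissipation inequality with inputs are therefore not needed. A single estimate gives boundedness and convergence for both controllers. In addition, a direct count replaces the argument by contradiction that bounds the time between successful transmissions in [2].

## III. Main results

Section III-A bounds the time between resets, and Section III-B shows that the predictor decays during that time. Section III-C combines the two facts.

### A. Key lemma

**Lemma 1.** *Under Assumptions 1 and 2 and condition (7), infinitely many attempts succeed. Moreover, $z_0\le Q$ and $\Delta\le z_{m+1}-z_m\le Q+\Delta$ for all $m$, where*

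$$
Q=(\kappa+\eta\Delta)\Big(1-\frac1T-\frac{\Delta}{\tau_D}\Big)^{-1}.
$$

*Proof.* If the attempt $t_j$ fails, an attack containing $t_j$ either begins in the slot $]t_j-\Delta,t_j]$ or covers that slot entirely. The slots of $N$ consecutive failed attempts partition an interval of length $N\Delta$. Counting the two kinds of slot by Remark 1 gives

$$
N\le\Big(\eta+\frac{N\Delta}{\tau_D}\Big)+\frac1\Delta\Big(\kappa+\frac{N\Delta}{T}\Big).
$$

This is $N\Delta\le Q$, which yields all the claims. ∎

**Remark 2.** The statement and the constant are those of [2, Lemma 1]. The proof is a slot-by-slot form of the count in [5, Lemma 3], where failures are counted attack by attack.

### B. Analog and digital predictor-based controllers

For either controller, let $\xi$ be the solution of the predictor equation (4) driven by the input $u$ that is actually applied. In the analog case, $\xi=\hat x$. In the digital case, $u$ is constant over each sampling period and resets occur only at sampling times, so (5) is the exact discretization of (4). By induction on $q$,

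$$
\alpha(q\delta)=\xi(q\delta),\qquad \hat x((q+1)\delta)=\xi((q+1)\delta^-).
$$

Both controllers therefore have the form

$$
\dot\xi=A\xi+BKv\quad(t\ne z_m),\qquad \xi(z_m)=y(z_m),\qquad u=Kv, \tag{8}
$$

where $v=\xi$ in the analog case and $v=\xi(q\delta)$ on $[q\delta,(q+1)\delta[$ in the digital case. Before $z_0$, both $\xi$ and $u$ vanish.

Set $\sigma=0$ in the analog case, and in both cases define

$$
\lambda=\frac{\gamma_1-\sigma\gamma_2}{2\|P\|}>0.
$$

**Lemma 2.** *For the analog controller, and for the digital controller under (6),*

$$
\|\xi(t)\|_P\le e^{-\lambda(t-z_m)}\|\xi(z_m)\|_P,\qquad t\in[z_m,z_{m+1}[. \tag{9}
$$

*Proof.* We first show that $\|\xi-v\|\le\sigma\|\xi\|$. This is trivial in the analog case. In the digital case, $\zeta=\xi-v$ starts each sampling period at zero and solves $\dot\zeta=A\zeta+\Phi v$ with $v$ constant. Thus $\zeta(q\delta+s)=\int_0^se^{Ar}\Phi v\,dr$ for $0\le s<\delta$, and (6) gives

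$$
(1+\sigma)\|\zeta\|\le\sigma\|v\|\le\sigma\|\xi\|+\sigma\|\zeta\|,
$$

as required. Between resets, $\xi$ is continuous and piecewise smooth, with $\dot\xi=\Phi\xi+BK(v-\xi)$. Hence

$$
\frac{d}{dt}\|\xi\|_P^2=-\xi'M\xi+2\xi'PBK(v-\xi)\le-(\gamma_1-\sigma\gamma_2)\|\xi\|^2\le-2\lambda\|\xi\|_P^2,
$$

and (9) follows. ∎

### C. Closed-loop stability

The next result contains Theorem 1. Put $L=Q+\Delta$ and

$$
\rho=(1+L)e^{L\|A\|_P},\qquad \Gamma=\frac{4\rho}{1-e^{-\lambda\Delta}},\qquad
W(s,t)=\sup_{r\in[s,t]}\max\{\|d(r)\|_P,\|n(r)\|_P\}.
$$

**Theorem 2.** *Under the hypotheses of Theorem 1, for all $k\in\mathbb N_0$ and $t\ge z_k$,*

$$
\max\{\|x(t)\|_P,\|\xi(t)\|_P\}\le e^{-\lambda(t-z_k)}\|x(z_k)\|_P+\Gamma\,W(z_k,t), \tag{10}
$$

*and the closed loop is stable.*

*Proof.* Fix $k$ and $t\ge z_k$, and write $W=W(z_k,t)$. The process and the predictor receive the same input. Therefore the error $\varepsilon=\xi-x$ solves $\dot\varepsilon=A\varepsilon-d$ between resets, with $\varepsilon(z_m)=n(z_m)$. For $s\in[z_m,z_{m+1}[$ this gives

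$$
\varepsilon(s)=e^{A(s-z_m)}n(z_m)-\int_{z_m}^se^{A(s-r)}d(r)\,dr .
$$

By Lemma 1, $s-z_m\le L$, so $\|\varepsilon\|_P\le\rho W$ throughout $[z_k,t]$.

Since $x$ is continuous, $\xi$ has the same jumps as $\varepsilon$. Each reset in $]z_k,t]$ thus increases $\|\xi\|_P$ by at most $2\rho W$. Applying Lemma 2 from one reset to the next, we obtain

$$
\|\xi(t)\|_P\le e^{-\lambda(t-z_k)}\|\xi(z_k)\|_P+2\rho W\sum_{m:\;z_k<z_m\le t}e^{-\lambda(t-z_m)}.
$$

Resets are at least $\Delta$ apart, so the sum is at most $1/(1-e^{-\lambda\Delta})$. Now (10) follows from $\|\xi(z_k)\|_P\le\|x(z_k)\|_P+\rho W$ and $\|x(t)\|_P\le\|\xi(t)\|_P+\rho W$.

Taking $k=0$ in (10) bounds $x$ and $\xi$ from $z_0$ on. They are also bounded before $z_0$, since $\xi=0$ there and $x$ is continuous on $[0,z_0]$. If $d$ and $n$ tend to zero, letting $t\to\infty$ and then $k\to\infty$ in (10) shows that $x$ and $\xi$ tend to zero. The other signals inherit both properties, because $y=x+n$, $u=Kv$, and $v,\alpha,\hat x$ are values or left limits of $\xi$. ∎

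This completes the proof of Theorem 1.

**Remark 3.** The bound on $\varepsilon$ is the computation made for the analog controller in [2, Lemma 2]. Through (8), it now serves the digital controller as well. Lemma 2 above is the relative-error argument of [9], with the sampling bound used in [1] and [2]. Only its noise-free form is needed.

**Remark 4.** The exponential stability with linear gain noted in [2, Remark 4] also follows. Since $u=0$ before $z_0\le Q$, we have $\|x(t)\|_P\le\rho(\|x_0\|_P+W(0,t))$ on $[0,z_0]$. Together with (10), this gives, for all $t\ge0$,

$$
\max\{\|x(t)\|_P,\|\xi(t)\|_P\}\le\rho\,e^{\lambda Q}e^{-\lambda t}\|x_0\|_P+(\rho+\Gamma)W(0,t).
$$

The constants depend on the attack only through $Q$, and the rate $\lambda$ does not depend on the attack at all.

Condition (6) was used only to make the predictor decay. It can therefore be replaced by an exact test, similar to the eigenvalue tests for periodic updates in [6].

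**Corollary 1.** *Let the DoS signal satisfy Assumptions 1 and 2 and condition (7). Let $\delta=\Delta/b$ with $b$ a positive integer, without assuming (6). The closed loop (1), (5) is stable if and only if $F=A_\delta+B_\delta K$ is Schur.*

*Proof.* If $d=n=0$, then $\xi=x$ from $z_0$ on, so $x(z_0+q\delta)=F^qe^{Az_0}x_0$. Convergence for every $x_0$ forces $F$ to be Schur.

Conversely, let $F$ be Schur, and replace $P$ by $\sum_{j\ge0}(F^j)'F^j$. Then $F'PF=P-I$, so we can choose a new $\lambda>0$ with $\|F\|_P\le e^{-\lambda\delta}$. Since $\xi((q+1)\delta^-)=F\xi(q\delta)$, inequality (9) holds at sampling times and in the limit $t\uparrow z_{m+1}$. When $t$ is a sampling time, the proof of (10) uses only these instances of (9), and its other steps hold for any positive definite $P$. Boundedness and convergence thus hold along the sampling times. They extend to all times because $u$ is held constant and

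$$
x(q\delta+s)=e^{As}x(q\delta)+\int_0^se^{A(s-r)}\big(Bu(q\delta)+d(q\delta+r)\big)\,dr,\qquad 0\le s\le\delta .
$$

∎

## IV. Example

We use the process and gain from [2, Section IV]:

$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=I,\qquad
K=\begin{bmatrix}-2.1961&-0.7545\\-0.7545&-2.7146\end{bmatrix}.
$$

The constants reported there are $\gamma_1=1$, $\gamma_2=2.1080$, $\|\Phi\|=1.9021$ and $\mu_A=1.5$. Take $\Delta=0.5$, $T=\tau_D=2$ and $\eta=\kappa=1$. The left side of (7) is $0.75$ and $Q=6$, so at most twelve consecutive attempts fail. Theorem 2 applies to the analog controller.

For the digital controller with $\delta=0.1$, the left side of (6) is about $0.205$. Condition (6) holds with $\sigma=0.4$, and Theorem 2 applies again.

For $\delta=0.5$, the left side of (6) is about $1.42$, so the condition fails for every $M$ and $\sigma$. However,

$$
F\approx\begin{bmatrix}0.092&-0.142\\-0.489&-0.112\end{bmatrix}
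$$

has absolute row sums below one and is therefore Schur. By Corollary 1, one control update per transmission period already gives stability under these attacks.

## V. Concluding remarks

The stability theorems of Feng and Tesi follow from a count of failed attempts, a noise-free decay estimate for the predictor, and a geometric sum. The argument covers both implementations, with the original DoS condition and the original sampling bound.

As in [2], the predictor is assumed to use the exact model and the input actually applied to the process. This is what removes the control input from the error equation. Model mismatch and DoS on the actuator channel would bring it back, and are not covered here.
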